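# A quasi-polynomial barrier for validating bookings in gas networks with compressor recycle lines

Claude

*Autonomous unpublished manuscript*

## Abstract

A booking in the European entry-exit gas market is feasible if the network can transport every nomination within the booked capacities. If no active element lies on a cycle, Plein, Thürauf, Labbé, and Schmidt solve the operator's problem in closed form and obtain single-level reformulations of polynomial size. We keep their model but allow a compressor to have a recycle line, i.e., a pipe from its outlet back to its inlet. We assume that the boosts such a compressor cannot deliver make up at most a fixed fraction $\gamma\in(0,1)$ of its range. With $k$ active elements, the feasible pressures at a node then form at most $k^{(1/2+o(1))\log_2 k}$ intervals for each nomination, which yields a single-level reformulation of quasi-polynomial size. For every $\gamma$, we construct networks that attain this number of intervals, including the constant $1/2$. They are trees apart from the recycle lines, and their data have $O(k)$ bits. On such networks, a closed form that combines the potential slacks of the passive subnetworks by nondecreasing binary operations, such as $\max$, $\min$, and $+$, needs $k^{(1/2-o(1))\log_2 k}$ operations in the worst case. Both lower bounds are unconditional. For general mixed-binary linear reformulations, we prove a conditional bound by a reduction from CNF satisfiability.

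**Keywords** Gas networks · Bookings · Active elements · Bilevel optimization · Lower bounds

**Mathematics Subject Classification** 90B10 · 90C11 · 90C35 · 90C60

## 1 Introduction

In the European gas market, traders book capacities at entries and exits and later nominate balanced loads within these capacities. The transmission system operator (TSO) has to be able to serve all of these nominations. It may adapt its compressors and control valves to each of them, so validating a booking is a two-stage problem.

For passive networks, Labbé et al. (2020) characterize feasible bookings by one inequality for each pair of nodes. The problem is polynomially solvable on trees and on a single cycle (Labbé et al. 2020, 2021), and it is coNP-hard in general (Thürauf 2022). The work closest to ours is Plein et al. (2022). They add linearly modeled active elements, which operate only above a flow threshold, and assume that none of them lies on a cycle. They then give three closed forms of the optimal value of the TSO's problem. Each consists of polynomially many sums and maxima and leads to a single-level model. Other locations and more general models of active elements are left open. Thürauf et al. (2024, Remark 3) meet the same obstacle in robust network design.

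This paper determines the price of a very small step beyond that assumption. A compressor may have a pipe that leads gas from its outlet back to its inlet. Such recycling is a standard way to keep a machine above its minimum flow. The new cycles have length two, and the nomination still determines all net flows. However, a small boost may recycle too little gas to reach the threshold, so there is a gap between bypass mode and the usable boosts. We assume that this gap is at most a fixed fraction $\gamma\in(0,1)$ of the maximum boost. Let $k$ be the number of active elements, and let all logarithms be to base 2. For every fixed $\gamma$, we prove the following.

1. For a given nomination, the feasible potentials at a node form $k^{(1/2+o(1))\log k}$ intervals in the worst case (Theorems 4.2 and 5.4).
2. There is a single-level reformulation that adds $O(|V|)+k^{(1/2+o(1))\log k}$ variables and linear constraints to the flow equations (Theorem 4.3).
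3. Closed forms of the kind found by Plein et al. (2022) need $k^{(1/2-o(1))\log k}$ operations in the worst case. This holds even if all nondecreasing binary operations are allowed and intermediate results may be reused (Theorem 6.2).
4. Improving the constant $1/2$ for validating nominations, or the order $\log k$ of the exponent for mixed-binary linear reformulations, would beat exhaustive search for satisfiability of CNF formulas of unbounded width, deterministically or nondeterministically, respectively (Theorem 6.3).

Thus, an arbitrarily small relative gap rules out closed forms of polynomial size, although a single-level reformulation of quasi-polynomial size still exists.

The TSO's problem is a temporal constraint problem on a tree (Dechter et al. 1991), for which the fragmentation of intervals is a known difficulty (Schwalb and Dechter 1997). On a path without intermediate bounds, it is essentially the interval subset sum problem of Kothari et al. (2005). That problem is NP-hard, but it is polynomially solvable if the gaps satisfy $\gamma\le 1/2$ (Diao et al. 2017, Theorem 2.3). The usual subset sum reduction is therefore unavailable, and our construction relies on branching. It doubles a network in order to multiply the number of pieces. Recursions of this type are known from parametric shortest paths (Carstensen 1983). The third result combines the construction with the bottleneck counting method of Haken and Cook (1999) and Jukna (1999).

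Section 2 states the model. Section 3 recalls the known closed form and shows why it fails. We prove the upper bounds in Sect. 4, construct the hard networks in Sect. 5, and derive the bounds for closed forms and reformulations in Sect. 6. Section 7 concludes.

## 2 Problem description

We use the model of Plein et al. (2022). A network is a weakly connected directed graph $G=(V,A)$ with entries $V_+$, exits $V_-$, and inner nodes $V_0$. We set $\sigma_u=1,-1,0$ for these three types of nodes. The arcs are pipes $A_{\rm pipe}$, compressors $A_{\rm cm}$, and control valves $A_{\rm cv}$. The active elements are $A_{\rm act}=A_{\rm cm}\cup A_{\rm cv}$, and $k=|A_{\rm act}|$.

**Definition 2.1** A *booking* is a vector $b\in\mathbb R^V_{\ge0}$ that vanishes on $V_0$. Its set of *nominations* is $N(b)=\{\ell: 0\le \ell\le b,\ \sum_u\sigma_u\ell_u=0\}$.

**Definition 2.2** A nomination $\ell$ is *feasible* if there are flows $q$, potentials $\pi$, and controls $\Delta$ with

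$$
\begin{aligned}
\textstyle\sum_{a\in\delta^{\rm out}(u)}q_a-\sum_{a\in\delta^{\rm in}(u)}q_a&=\sigma_u\ell_u, && u\in V, &&\text{(1a)}\\
\pi_u-\pi_v&=\Lambda_aq_a|q_a|, && a=(u,v)\in A_{\rm pipe}, &&\text{(1b)}\\
\pi_v-\pi_u&=\pm\Delta_a, && a=(u,v)\in A_{\rm act}, &&\text{(1c)}\\
0\le\Delta_a&\le\Delta_a^+\chi_a(q), && a\in A_{\rm act}, &&\text{(1d)}\\
\pi_u^-\le\pi_u&\le\pi_u^+, && u\in V. &&\text{(1e)}
\end{aligned}
$$

The sign in (1c) is $+$ for compressors and $-$ for control valves. Moreover, $\chi_a(q)=1$ if $q_a>m_a$, and $\chi_a(q)=0$ otherwise. The data satisfy $\Lambda_a>0$, $\Delta_a^+\ge0$, $m_a\ge0$, and $0<\pi_u^-\le\pi_u^+$. A booking $b$ is *feasible* if every $\ell\in N(b)$ is feasible.

Plein et al. (2022) work under the following condition.

**Assumption 1** Every active element is a bridge of the network.

A *recycle line* of a compressor $a=(u,v)$ is a pipe $\bar a=(v,u)$. Let $G$ arise from a network $G^\circ$ satisfying Assumption 1 by adding one recycle line to each compressor in a set $A_{\rm rc}\subseteq A_{\rm cm}$. We fix a reference node $v_0$ and consider the upper-level system

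$$
\begin{aligned}
&\ell\in N(b),\qquad (Q,\pi^\circ)\text{ satisfies (1a) and (1b) in }G^\circ,\\
&\pi^\circ_{v_0}=0,\qquad \pi^\circ_u=\pi^\circ_v\ \text{ for }(u,v)\in A_{\rm act},\\
&r_a=\Lambda_{\bar a}(m_a-Q_a)|m_a-Q_a|\ \text{ for }a\in A_{\rm rc}.
\end{aligned}\tag{UL}
$$

For each $\ell\in N(b)$, this system has a solution (Collins et al. 1978). It is unique because, under Assumption 1, (1a) and (1b) determine all flows and all potential differences along pipes (Plein et al. 2022, Theorem 4.2).

From now on, $\gamma\in(0,1)$ is fixed, and asymptotic notation may depend on it.

**Assumption 2** The network $G$ arises from $G^\circ$ as above, and $r_a\le\gamma\Delta_a^+$ holds for all $a\in A_{\rm rc}$ and all $\ell\in N(b)$.

Deleting the active elements from $G^\circ$ leaves passive subnetworks $G_0,\dots,G_k$, where $v_0\in V(G_0)$. Contracting them in $G^\circ$ gives a tree, the *reduced network*. We define the slacks and the *window* of $G_j$ by

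$$
\theta_j^+=\max_{u\in V(G_j)}(\pi_u^\circ-\pi_u^+),\qquad
\theta_j^-=\max_{u\in V(G_j)}(\pi_u^--\pi_u^\circ),\qquad
W_j=[\theta_j^-,-\theta_j^+].
$$

The *control set* of an active element is

$$
D_a=\begin{cases}\{0\}\cup\{\Delta\in[0,\Delta_a^+]:\Delta>r_a\},&a\in A_{\rm rc},\\ [0,\Delta_a^+\chi_a(Q)],&\text{otherwise.}\end{cases}
$$

**Lemma 2.3** *A vector $\pi$ is part of a solution of (1) if and only if $\pi_u=\pi_u^\circ+\tau_j$ for all $j$ and $u\in V(G_j)$, where $\tau_j\in W_j$ for all $j$ and $\tau_j-\tau_i\in\pm D_a$ for every active element $a$ from $G_i$ to $G_j$. The sign is that of (1c).*

**Proof** Take a solution of (1) and replace $q_a$ by $q_a-q_{\bar a}$ for $a\in A_{\rm rc}$. The resulting flow satisfies (1a) and (1b) in $G^\circ$, so it equals $Q$. Hence, $\pi-\pi^\circ$ is a constant $\tau_j$ on each $G_j$, and (1e) means $\tau_j\in W_j$. For $a\in A_{\rm rc}$, we have $\Delta_a=\Lambda_{\bar a}q_{\bar a}|q_{\bar a}|$ and thus

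$$
q_a>m_a\iff q_{\bar a}>m_a-Q_a\iff\Delta_a>r_a.
$$

Therefore, (1d) means $\Delta_a\in D_a$. Conversely, $\tau$ determines $\pi$ and $\Delta$. We complete them by $q_{\bar a}=\sqrt{\Delta_a/\Lambda_{\bar a}}$ and $q_a=Q_a+q_{\bar a}$ for $a\in A_{\rm rc}$, and by $q_a=Q_a$ on all other arcs. $\square$

Root the reduced network at $G_0$. Let $X_j$ be the set of values $\tau_j$ that extend feasibly to the subtree of $G_j$. Then

$$
X_j=W_j\cap\bigcap_{G_i\text{ child of }G_j}(X_i+E_i),\tag{2}
$$

where $E_i$ is $D_a$ or $-D_a$ for the element $a$ that joins $G_i$ to its parent. The set $X_0$ consists of the feasible potentials at $v_0$. In particular, $\ell$ is feasible if and only if $X_0\neq\emptyset$.

Intervals may be open, half-open, closed, or single points, and $|I|$ is the length of an interval $I$. We call the connected components of a set $Y\subseteq\mathbb R$ its *bands* and denote their number by $\#Y$.

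## 3 Why recycle lines are difficult

Without recycle lines, all sets in (2) are intervals, and the following formula holds.

**Theorem 3.1** (Plein et al. 2022, Corollary 6.3 and (15)) *Under Assumption 1, a nomination is infeasible if and only if*

$$
\max_{i,j}\ \{\theta_i^++\theta_j^--d_{ij}\}>0.\tag{3}
$$

*Here, $d_{ij}$ is the sum of $\Delta_a^+\chi_a(Q)$ over the forward compressors and backward control valves on the path from $G_i$ to $G_j$.*

Hence, the bounds of at most two nodes always explain why a nomination is infeasible. With recycle lines, all nodes may be needed.

To see this, consider a star with center $v_0$ and compressors $(v_i,v_0)$ for $i=1,\dots,k$. Each has $m_a=1$, $\Delta_a^+\ge 2k+2$, and a recycle line with $\Lambda_{\bar a}=k+1$. The potential bounds are $[i,i+k]$ at $v_i$ and $[k+\frac32,2k+1]$ at $v_0$. For the zero nomination, $D_a=\{0\}\cup(k+1,\Delta_a^+]$. Within the window of $v_0$, leaf $v_i$ thus excludes exactly the values in $(k+i,k+i+1]$. These intervals cover the window, so the nomination is infeasible. If we drop the bounds of a leaf $v_i$, then $\pi_{v_0}=k+i+1$ becomes feasible. If we drop those of $v_0$, then $\pi_{v_0}=k+1$ does.

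This example rules out (3), but not a more elaborate formula. We therefore define a wide class of formulas.

**Definition 3.2** A *closed form* for $(G,b)$ is a circuit with the following properties.

- Its inputs are the slacks $\theta_j^\pm$ and arbitrary real functions of $(Q_a)_{a\in A_{\rm act}}$, including constants.
- Each gate applies a function $\mathbb R^2\to\mathbb R$ that is nondecreasing in both arguments to two inputs or earlier gates.
- For every $\ell\in N(b)$, the output is positive if and only if $\ell$ is infeasible.

Its *size* is the number of gates.

These are the monotone real circuits of Pudlák (1997). They may use sums, maxima, minima, rounding, and step functions, and they may depend on the network data in any way. Formula (3) is a closed form of size $O(k^2)$. So are the other two formulas of Plein et al. (2022), once the nodes of each passive subnetwork are grouped.

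**Definition 3.3** A *single-level reformulation* for $(G,b)$ is a rational linear system in $x=(\ell,Q,\pi^\circ,r)$, a variable $\varepsilon$, and further continuous and binary variables, with the following property. A solution $x$ of (UL) extends to a solution of this system with $\varepsilon>0$ if and only if $\ell$ is infeasible.

The booking is then validated by maximizing $\varepsilon$ subject to (UL) and this system. The linearized Karush–Kuhn–Tucker and optimal-value-function models of Plein et al. (2022) have this form, with $\varepsilon$ as their objective value.

## 4 A reformulation of quasi-polynomial size

### 4.1 The number of bands

Let $\kappa=\gamma/(1-\gamma)$. Under Assumption 2, each $D_a$ is an interval containing $0$ or equals $\{0\}\cup(r_a,\Delta_a^+]$ with $0<r_a\le\kappa(\Delta_a^+-r_a)$. Consequently,

$$
E_i=\{0\}\cup J_i\quad\text{for a nonempty bounded interval }J_i\text{ with }\operatorname{dist}(0,J_i)\le\kappa|J_i|.\tag{4}
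$$

An interval can thus only move far by becoming long. Along a path, this limits the growth of the number of bands to a nearly linear factor.

**Lemma 4.1** *Let $Y_0,\dots,Y_l$ be bounded sets with $\nu$ bands in total, and let $E_1,\dots,E_l$ satisfy (4). Set $Z_0=Y_0$ and $Z_i=(Z_{i-1}+E_i)\cap Y_i$. Then*

$$
\#Z_l\le(8\kappa+4)\,\nu\,(l+1)\log(2l+2).
$$

**Proof** Let $B$ be the set of the at most $2\nu$ endpoints of the bands of $Y_0,\dots,Y_l$. We claim that $Z_i$ is a finite union of nonempty intervals $I$, each of which has a point $e\in B$ and a set $S\subseteq\{1,\dots,i\}$ with

$$
|I|\ge\lambda,\qquad\operatorname{dist}(e,I)\le\kappa\lambda,\qquad\text{where }\lambda=\sum_{j\in S}|J_j|.\tag{5}
$$

For $i=0$, take $S=\emptyset$. In the induction step, $I+\{0\}$ keeps $e$ and $S$. By (4), $I+J_i$ satisfies (5) with $e$ and $S\cup\{i\}$. Now intersect one of these intervals with a band of $Y_i$. The result is empty, or it is unchanged, or its closure contains an endpoint of that band. In the last case, we take this endpoint as $e$ and set $S=\emptyset$. This proves the claim.

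Every band of $Z_l$ contains one of these intervals and therefore satisfies (5) itself. Fix $e$. At most two bands have $\lambda=0$, since their closures contain $e$.

If $\lambda>0$, choose $j\in S$ with $|J_j|$ maximal. Then $\mu\le\lambda<2\mu$ holds for $\mu=2^h|J_j|$ and an integer $0\le h\le\log l$. There are at most $l\log(2l+2)$ such values $\mu$. A band associated with $e$ and $\mu$ covers a part of length at least $\mu$ of the interval

$$
[e-(2\kappa+1)\mu,\ e+(2\kappa+1)\mu].
$$

Bands are disjoint, so there are at most $4\kappa+2$ of them. Altogether, $\#Z_l\le2\nu\,(2+(4\kappa+2)\,l\log(2l+2))$, which implies the assertion. $\square$

We apply the lemma along heavy paths in the sense of Sleator and Tarjan (1983).

**Theorem 4.2** *Under Assumption 2, there is a bound $K=k^{(1/2+o(1))\log k}$, depending only on $k$ and $\gamma$, such that for every $\ell\in N(b)$, all sets $X_j$, all sets $X_i+E_i$, and all partial intersections in (2) have at most $K$ bands.*

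**Proof** We use $\#(X_i+E_i)\le2\,\#X_i$ and $\#(Y\cap Y')\le\#Y+\#Y'$. Let $n_j$ be the number of nodes in the subtree of $G_j$ in the reduced network, and set

$$
\Gamma_h=\prod_{i=1}^h(16\kappa+8)\,2^{i+1}(i+2).
$$

We show by induction on $h$ that $n_j<2^{h+1}$ implies $\#X_j\le n_j\Gamma_h$. For $h=0$, the set $X_j$ is a window.

For $h\ge1$, start at $G_j$ and repeatedly move to a child with a largest subtree until a leaf is reached. This path has $l+1\le n_j$ nodes. Every child $G_i$ of a path node that is not itself on the path has $n_i<n_j/2<2^h$. For each path node, intersect its window with the sets $X_i+E_i$ of these children. Listed from the leaf upward, this gives sets $Y_0,\dots,Y_l$ with

$$
\nu\le l+1+2\Gamma_{h-1}(n_j-l-1)\le2n_j\Gamma_{h-1}
$$

bands in total. By (2), $X_j$ is the set $Z_l$ of Lemma 4.1. Hence,

$$
\#X_j\le(8\kappa+4)\cdot2n_j\Gamma_{h-1}\cdot2^{h+1}(h+2)=n_j\Gamma_h.
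$$

All sets in the statement therefore have at most $K=\lceil 2(k+1)\Gamma_h\rceil$ bands, where $h=\lfloor\log(k+1)\rfloor$. Finally, $\log\Gamma_h=h^2/2+O(h\log h)$. $\square$

### 4.2 Reformulation

**Theorem 4.3** *Suppose that Assumption 2 holds. Given a solution of (UL), the feasibility of $\ell$ can be decided by a fixed sequence of $O(|V|)+k^{(1/2+o(1))\log k}$ additions, subtractions, comparisons, and selections between two values. For rational data, there is a single-level reformulation whose numbers of variables and constraints obey the same bound and whose coefficients have polynomial encoding length.*

**Proof** The windows and the intervals $J_i$ are computed with $O(|V|)$ operations. Recursion (2) then takes $k$ sums and $k$ intersections. We store each set as the list of its bands, filled with marked dummy entries up to length $K$. Each endpoint carries a bit that states whether it belongs to the band.

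A sum $X_i+E_i$ is a union of at most $2K$ intervals, which are obtained entry by entry. An intersection also involves at most $2K$ intervals. In both cases, we sort the endpoints by a sorting network with $O(K\log^2K)$ comparators (Batcher 1968). Among endpoints of equal value, included left ends and excluded right ends precede the others. Remaining ties are resolved in favor of left ends for a union and of right ends for an intersection.

We then count $+1$ for each left end and $-1$ for each right end. The endpoints of the resulting bands are those at which the count changes between $0$ and $1$ for a union, or between $1$ and $2$ for an intersection. A second sort moves them to the front. By Theorem 4.2, the result again fits into $K$ entries. In total, $O(|V|+kK\log^2K)$ operations decide whether $X_0=\emptyset$.

The flow $Q$ is acyclic, so $|Q_a|\le\sum_ub_u$. Every endpoint is a signed sum of at most $k+1$ of the numbers $\theta_j^\pm$, $r_a$, and $\Delta_a^+$. Hence, all values in the computation are bounded in absolute value by an explicit number $U$ of polynomial encoding length.

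We introduce one variable per operation and require $0\le\varepsilon\le1$. The outcome $u\in\{0,1\}$ of a comparison $y>y'$ is modeled by

$$
\varepsilon-(2U+1)(1-u)\le y-y'\le2Uu.
$$

The selection of $z=y$ for $u=1$ and $z=y'$ for $u=0$ is modeled by $|z-y|\le2U(1-u)$ and $|z-y'|\le2Uu$. Finally, we require the answer to be $X_0=\emptyset$. Every solution with $\varepsilon>0$ reproduces the true computation. Conversely, if $X_0=\emptyset$, the true computation is a solution for all sufficiently small $\varepsilon>0$. $\square$

## 5 Networks with many bands

A compressor with a large boost produces a long interval, and such an interval absorbs all later small boosts. Our construction cuts it back to a short one. It builds two intervals that overlap only at their ends and intersects them.

Fix $\eta\in(0,\gamma/2]$ such that $1/\eta$ is an integer, and let $C=8/\eta^2$. For an integer $t\ge1$, set $d_j=2^j-1$ for $j=1,\dots,t$. All compressors in the construction will satisfy $\Delta_a^+\ge C$ and

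$$
\{0\}\cup[\eta\Delta_a^++\tfrac1t,\ \Delta_a^+]\ \subseteq\ D_a\ \subseteq\ \{0\}\cup[\eta\Delta_a^+,\ \Delta_a^+].\tag{6}
$$

We first assume (6) and realize it by recycle lines in Sect. 5.3.

### 5.1 Two chains of compressors

Let $p_0=0$, $p_1\ge C$, and $p_{i}\ge Cp_{i-1}$ for $i=2,\dots,d$. The *lower chain* is a directed path of $d$ compressors with maximum boosts $p_i-p_{i-1}$. The *upper chain* is a directed path of $d$ compressors with maximum boosts $p_i/\eta$. Let $S^-$ and $S^+$ be the sets of total boosts of the lower and the upper chain, i.e., the sums of their control sets.

**Lemma 5.1** *Both $S^-$ and $S^+$ lie in $[0,2p_d/\eta]$. Moreover, the following holds.*

*(a) For $i=0,\dots,d$, we have $p_i\in S^-$ and $S^+\cap[p_i,p_i+1/t]\ne\emptyset$.*

*(b) If $x\in S^-$, $y\in S^+$, and $x-y<\eta p_1/4$, then $x\le p_i\le y$ for some $i$.*

**Proof** For (a), run the first $i$ compressors of the lower chain at their maximum. In the upper chain, run only compressor $i$, with boost $p_i+1/t$, or none if $i=0$.

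Now let $x\in S^-$ and $y\in S^+$. Let $i$ and $i'$ be the largest indices of compressors with positive boost in the two chains, or $0$ if there is none. By (6),

$$
\eta p_i/2\le x\le p_i,\qquad p_{i'}\le y\le2p_{i'}/\eta.
$$

This proves the first assertion. If $i>i'$, then $y\le2p_i/(C\eta)=\eta p_i/4$, so $x-y\ge\eta p_1/4$. Under the hypothesis of (b), we thus have $i\le i'$ and $x\le p_i\le p_{i'}\le y$. $\square$

### 5.2 The recursive tree

A *scheme* consists of an interval $I=[\alpha,\beta]$ with $|I|\ge1$ and numbers $p_{j,i}$ for $1\le j\le t$ and $0\le i\le d_j$. We require that $p_{j,0}=0$ and that each term of the sequence

$$
|I|,\ \ p_{t,1},\dots,p_{t,d_t},\ \ p_{t-1,1},\dots,p_{t-1,d_{t-1}},\ \ \dots,\ \ p_{1,1}\tag{7}
$$

is at least $C$ times its predecessor. For a vector $c=(c_1,\dots,c_j)$ with $c_i\in\{0,\dots,d_i\}$, let $p(c)=\sum_{i\le j}p_{i,c_i}$. Let $P_j$ be the set of these sums, with $P_0=\{0\}$. Distinct vectors $c,c'$ of length $j$ satisfy

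$$
|p(c)-p(c')|\ge p_{j,1}/2.\tag{8}
$$

Indeed, let $i$ be the first position where they differ, say with $c_i>c_i'$. The terms that precede $p_{i,c_i}$ in (7) sum to at most $p_{i,c_i}/(C-1)$, so $p(c)-p(c')\ge p_{i,c_i}/2$.

The tree $T_0$ is a single node. The tree $T_j$ consists of a new root and two copies of $T_{j-1}$. The root of the first copy is joined to the new root by the lower chain for $p_{j,1},\dots,p_{j,d_j}$, and that of the second copy by the upper chain. All compressors point toward the root. The tree $T_t$ has $2^t$ leaves, and its number of compressors is

$$
\sum_{j=1}^t2^{t-j+1}d_j<t\,2^{t+1}.\tag{9}
$$

**Lemma 5.2** *Let $L\ge\max\{|\alpha|,|\beta|\}+\sum_a\Delta_a^+$, and let all nodes of $T_t$ other than the leaves have the window $[-L,L]$. Let $X$ be the set (2) at the root.*

*(a) If all leaf windows equal $I$, then $X\subseteq P_t+I$.*

*(b) If all leaf windows contain $I$, then $X\supseteq P_t+[\alpha+1,\beta]$.*

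**Proof** (a) We show by induction that the root set of every copy of $T_j$ lies in $P_j+I$. This is clear for $j=0$. For $j\ge1$, an element $z$ of the root set can be written as

$$
z=p+\xi+x=p'+\xi'+y
$$

with $p,p'\in P_{j-1}$, $\xi,\xi'\in I$, $x\in S^-$, and $y\in S^+$. By Lemma 5.1,

$$
|p-p'|\le|I|+2p_{j,d_j}/\eta<Cp_{j,d_j}/2.
$$

For $j\ge2$, the right-hand side is at most $p_{j-1,1}/2$, so (8) gives $p=p'$. For $j=1$, this equality is trivial. It follows that

$$
x-y=\xi'-\xi\le|I|\le p_{j,1}/C<\eta p_{j,1}/4.
$$

Lemma 5.1(b) provides an index $i$ with $x\le p_{j,i}\le y$. Hence, $\xi'\le z-p-p_{j,i}\le\xi$, which shows $z\in P_j+I$.

(b) If all leaves take values in $I$, then all other nodes automatically take values in $[-L,L]$. We may thus ignore their windows. We show by induction that the root set of every copy of $T_j$ contains $P_j+[\alpha+j/t,\beta]$. This is clear for $j=0$. Let $z=p+p_{j,i}+\xi$ with $p\in P_{j-1}$ and $\xi\in[\alpha+j/t,\beta]$. By Lemma 5.1(a), we can choose $x=p_{j,i}\in S^-$ and $y\in S^+\cap[p_{j,i},p_{j,i}+1/t]$. Both $z-x$ and $z-y$ lie in $p+[\alpha+(j-1)/t,\beta]$, so they are feasible for the two copies of $T_{j-1}$. $\square$

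### 5.3 The network of a formula

Let $F$ be a CNF formula on $n=t(t+1)/2$ variables. We identify $F$ with the index set $\{1,\dots,|F|\}$ of its clauses, which may have any width and may be repeated. Split the variables into groups of sizes $1,\dots,t$. An assignment is then a vector $c=(c_1,\dots,c_t)$ with $c_j\in\{0,\dots,d_j\}$.

For a clause $h$, set $w_j^h(i)=1$ if assignment $i$ of group $j$ makes a literal of $h$ true, and $w_j^h(i)=0$ otherwise. Let $w^h(c)=\sum_jw_j^h(c_j)\in\{0,\dots,t\}$. Then $c$ satisfies $h$ if and only if $w^h(c)\ge1$.

*Schemes.* Scheme $0$ has $I^0=[-1,0]$. Its numbers $p_{j,i}^0$ with $i\ge1$, listed in the order of (7), are $4t(2C)$, $4t(2C)^2$, and so on. For each clause $h$, scheme $h$ is given by

$$
p_{j,i}^h=p_{j,i}^0+2w_j^h(i)-2w_j^h(0),\qquad I^h=2w^h(0,\dots,0)+[-2t-1,-2].
$$

This is a scheme because $8Ct-2\ge C(2t-1)$ and because $2Cp-2\ge C(p+2)$ for $p\ge4$. By construction,

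$$
p^h(c)+I^h=p^0(c)+2w^h(c)+[-2t-1,-2].\tag{10}
$$

*Nodes and pipes.* Take one tree $T_t$ for each of the $|F|+1$ schemes, and merge their roots into the reference node $v_0$. Let $L=2t+2+\sum_a\Delta_a^+$. All nodes receive the potential bounds $[1,2L+1]$. To simplify notation, we subtract $L+1$ from all potentials and work with $[-L,L]$.

Let $v$ be a leaf of a tree whose scheme has the interval $[\alpha,\beta]$. We add an entry $v^+$ and an exit $v^-$, both with booking $1$. We also add a pipe $(v^+,v)$ with coefficient $L-\beta$ and a pipe $(v,v^-)$ with coefficient $L+\alpha$. The resulting network $G^\circ$ is a tree.

We have $\pi^\circ=0$ at all nodes other than the entries and exits. Hence, the subnetwork $\{v^+,v,v^-\}$ has the window

$$
\big[-L+(L+\alpha)\ell_{v^-}^2,\ \ L-(L-\beta)\ell_{v^+}^2\big].\tag{11}
$$

It contains $[\alpha,\beta]$ for every $\ell\in N(b)$. It equals $[\alpha,\beta]$ if both loads are $1$, and $[-L,L]$ if both are $0$. All other windows equal $[-L,L]$.

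*Recycle lines.* Let $M$ be the number of entries, so that $|Q_a|\le M$. Every compressor receives a threshold and a recycle line with

$$
m_a=M(1+8tL),\qquad\Lambda_{\bar a}=\frac{\eta\Delta_a^+}{(m_a-M)^2}.
$$

For every $\ell\in N(b)$, we obtain

$$
\eta\Delta_a^+\le r_a\le\eta\Delta_a^+\Big(1+\frac1{4tL}\Big)^2<\eta\Delta_a^++\frac1t\le\gamma\Delta_a^+.
$$

The last step uses $\eta\Delta_a^+\ge\eta C\ge1$ and $2\eta\le\gamma$. Thus, both (6) and Assumption 2 hold.

We denote this instance by $(G_F,b)$. By (9), it has

$$
k<(|F|+1)\,t\,2^{t+1}\tag{12}
$$

active elements. Its numbers have $O(k)$ bits each, and it can be constructed in time polynomial in $k$.

For $H\subseteq F$, let $\ell^H$ be the nomination with load $1$ at all entries and exits of tree $0$ and of the trees $h\in H$, and with load $0$ elsewhere. For these nominations, $Q_a=0$ on all compressors.

**Proposition 5.3** *The nomination $\ell^H$ is feasible if and only if $H$ is satisfiable. The booking $b$ is feasible if and only if $F$ is satisfiable.*

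**Proof** The set $X_0$ is the intersection of the root sets of all trees. Suppose that $z\in X_0$ for the nomination $\ell^H$. Lemma 5.2(a) for tree $0$ gives an assignment $c$ with $z\in p^0(c)+[-1,0]$. For $h\in H$, the same lemma and (10) give an assignment $c'$ with

$$
z\in p^0(c')+2w^h(c')+[-2t-1,-2].
$$

Hence, $|p^0(c)-p^0(c')|\le2t+1<4Ct=p_{t,1}^0/2$, and (8) yields $c'=c$. Then $2w^h(c)-2\ge-1$, so $c$ satisfies $h$.

Conversely, let $c$ satisfy $H$, and let $\ell\in N(b)$ be arbitrary. By Lemma 5.2(b), the root set of tree $0$ contains $p^0(c)$. The root set of a tree $h\in H$ contains $p^0(c)+2w^h(c)+[-2t,-2]$, and this interval contains $p^0(c)$ because $1\le w^h(c)\le t$.

For $\ell=\ell^H$, all windows of the remaining trees are $[-L,L]$. These trees admit the value $p^0(c)$ with all compressors in bypass mode, so $\ell^H$ is feasible. For $H=F$, no trees remain, so every $\ell\in N(b)$ is feasible. Finally, if $F$ is unsatisfiable, then $\ell^F$ is infeasible by the first part. $\square$

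**Theorem 5.4** *For every $\gamma\in(0,1)$ and all large $k$, there is an instance with $k$ active elements that satisfies Assumption 2 and has a nomination with*

$$
\#X_0\ge k^{(1/2-o(1))\log k}.
$$

*Moreover, $G^\circ$ is a tree, and all nodes have the same potential bounds.*

**Proof** Take the largest $t$ with $t2^{t+1}\le k$, so that $t=(1-o(1))\log k$. Let $F$ be the formula without clauses. To obtain exactly $k$ active elements, attach further inner nodes to $v_0$ by compressors without recycle lines. These carry no flow and do not change $X_0$. For $\ell^\emptyset$, Lemma 5.2 gives $P_t\subseteq X_0\subseteq P_t+[-1,0]$. By (8), the $2^{t(t+1)/2}$ points of $P_t$ lie in different bands. $\square$

## 6 Lower bounds for closed forms and reformulations

Many bands do not by themselves exclude a short formula, since a single rounding operation already has infinitely many pieces. We therefore use the full strength of Proposition 5.3: on one fixed network, the nomination selects an arbitrary subformula of $F$.

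### 6.1 Closed forms

The next lemma is an application of bottleneck counting (Haken and Cook 1999; Jukna 1999). This method has been used for closely related satisfiability functions by Fleming et al. (2017) and Hrubeš and Pudlák (2017); see also Sokolov (2024). We include a proof because we need the exponent $n-o(n)$ with only $2^{o(\sqrt n)}$ clauses.

**Lemma 6.1** *Let $n$ be large and $s=\lceil n^{3/4}\rceil$. There is a CNF formula $F$ with $n$ variables and at most $n^22^{\lceil n^{1/3}\rceil}$ clauses that has the following property. Consider a circuit with nondecreasing binary gates that is evaluated on subsets $H\subseteq F$. Suppose that each input is constant or a nondecreasing function of the indicator of $h\in H$ for a single clause $h$. If the output is positive exactly for the unsatisfiable $H$, then the circuit has at least $2^n/(4n)^s$ gates.*

**Proof** *The formula.* Choose $n^2$ sets of variables, each by $\lceil n^{1/3}\rceil$ independent uniform draws. The probability that some $s$ of these sets all avoid some set of $s$ variables is at most

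$$
n^{2s}\,n^s\,(1-s/n)^{sn^{1/3}}\le\exp(3s\ln n-n^{5/6})<1.
$$

We can thus fix the sets so that any $s$ of them cover more than $n-s$ variables. For each set, $F$ receives a block consisting of all clauses on exactly these variables. Every assignment falsifies exactly one clause of each block. Consequently:

(i) Any $s$ distinct clauses are simultaneously falsified by at most $2^s$ assignments.

Below, probabilities refer to a random subset $H\subseteq F$ that contains each clause independently with probability $1/(4s)$. A union bound over all assignments gives:

(ii) $H$ is satisfiable with probability at most $2^n\exp(-n^2/(4s))=o(1)$.

*Witnesses.* Let $g(H)$ be the value of an input or gate $g$ on $H$. For an assignment $c$, let $g(c)$ be its value on the set of all clauses that $c$ satisfies. We maintain a set $\Omega$ of assignments and a family $\mathcal U$ of unsatisfiable subsets of $F$. Initially, they contain all such objects.

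- A *$g$-witness for $c\in\Omega$* is a set of clauses falsified by $c$ that meets every $H\in\mathcal U$ with $g(H)>g(c)$. It is *short* if it has fewer than $s$ clauses.
- A *$g$-witness for $H\in\mathcal U$* is a subset of $H$ in which every $c\in\Omega$ with $g(c)<g(H)$ falsifies a clause. It is *short* if it has fewer than $n$ clauses.

Witnesses remain valid when $\Omega$ and $\mathcal U$ shrink. If $g$ is an input that depends on clause $h$, then $g(H)>g(c)$ implies that $h\in H$ and that $c$ falsifies $h$. Hence, for every input, every object has a witness with at most one clause.

We process the gates in topological order. Suppose that all objects have short witnesses for the two predecessors $g'$ and $g''$ of a gate $g$. By monotonicity, $g(H)>g(c)$ implies $g'(H)>g'(c)$ or $g''(H)>g''(c)$. Taking unions, every $c\in\Omega$ has a $g$-witness with fewer than $2s$ clauses, and every $H\in\mathcal U$ has one with fewer than $2n$ clauses. Call an object *bad* if it has no short $g$-witness. We delete all bad objects simultaneously and continue with the next gate. It remains to bound the loss at one gate.

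*Bad assignments.* For a set $S$ of clauses, let $\Omega_S$ consist of the bad assignments that falsify all of $S$. Suppose that $|S|<s$ and $\Omega_S\ne\emptyset$, and choose $c\in\Omega_S$ with $g(c)$ maximal. Since $S$ is not a witness for $c$, some $H\in\mathcal U$ with $g(H)>g(c)$ is disjoint from $S$. Let $R\subseteq H$ be a witness for $H$ with $|R|<2n$. By the choice of $c$, every member of $\Omega_S$ falsifies a clause of $R$. Thus,

$$
\Omega_S\subseteq\bigcup_{h\in R}\Omega_{S\cup\{h\}},\qquad R\cap S=\emptyset.
$$

Starting from $S=\emptyset$, we cover all bad assignments in $s$ rounds by at most $(2n)^s$ sets $\Omega_S$ with $|S|=s$. By (i), there are at most $(4n)^s$ bad assignments.

*Bad subformulas.* Let $\mathcal U_S$ consist of the bad $H$ that contain $S$. Suppose that $|S|<n$ and $\mathcal U_S\neq\emptyset$, and choose $H\in\mathcal U_S$ with $g(H)$ minimal. Since $S$ is not a witness for $H$, some $c\in\Omega$ with $g(c)<g(H)$ satisfies all of $S$. A witness $R$ for $c$ with $|R|<2s$ is disjoint from $S$ and meets every member of $\mathcal U_S$. In $n$ rounds, we thus cover all bad subformulas by at most $(2s)^n$ families $\mathcal U_S$ with $|S|=n$. Their total probability is at most $(2s)^n(4s)^{-n}=2^{-n}$.

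*The output.* Suppose that there are fewer than $2^n/(4n)^s$ gates. Then some assignment $c$ is never deleted. By (ii), the final family $\mathcal U$ has probability at least $1-o(1)-(4n)^{-s}>1/2$. The output $g$ satisfies $g(H)>0\ge g(c)$ for all $H\in\mathcal U$. Hence, all these $H$ meet one short witness for $c$. This event has probability less than $s/(4s)=1/4$, a contradiction. $\square$

**Theorem 6.2** *For every $\gamma\in(0,1)$ and all large $k$, there is an instance $(G,b)$ with $k$ active elements that satisfies Assumption 2 and for which every closed form has size at least*

$$
k^{(1/2-o(1))\log k}.
$$

*Moreover, $G^\circ$ is a tree with $O(k)$ nodes, all nodes have the same potential bounds, and all entries and exits have booking $1$.*

**Proof** Let $n=t(t+1)/2$, and let $F$ be the formula of Lemma 6.1. By (12), $G_F$ has at most $2^{t+O(t^{2/3})}$ compressors. We can therefore choose $t=(1-o(1))\log k$ so that this number is at most $k$. We add idle compressors as in the proof of Theorem 5.4.

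Evaluate a closed form on the nominations $\ell^H$. Since $Q_a=0$ on all active elements, every function of these flows is constant. By (11), the only slacks that depend on $H$ are those at the leaves of the clause trees. At a leaf of tree $h$ with $I^h=[\alpha,\beta]$, up to the constant shift of the potentials,

$$
(\theta^+,\theta^-)=\begin{cases}(-\beta,\alpha),&h\in H,\\(-L,-L),&h\notin H.\end{cases}
$$

Both slacks are nondecreasing in the indicator of $h\in H$. By Proposition 5.3, the output is positive exactly if $H$ is unsatisfiable. Lemma 6.1 bounds the size from below by

$$
2^{n-O(n^{3/4}\log n)}=2^{(1/2-o(1))t^2}=k^{(1/2-o(1))\log k}.\qquad\square
$$

### 6.2 General algorithms and reformulations

If $G^\circ$ is a tree, (UL) can be solved in polynomial time for a given rational nomination. Theorem 4.3 then validates this nomination in time $k^{(1/2+o(1))\log k}\langle G\rangle^{O(1)}$, where $\langle G\rangle$ is the encoding length of the whole input. Improving on either part of that theorem would have the following consequences.

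**Theorem 6.3** *Fix $\gamma\in(0,1)$, and consider rational instances that satisfy Assumption 2 and for which $G^\circ$ is a tree. Consider also CNF formulas with $n$ variables and at most $2^{n^{1/3}}$ clauses of arbitrary width.*

*(a) If nominations can be validated in time $k^{\rho\log k}\langle G\rangle^{O(1)}$ for some $\rho\in(0,1/2)$, then satisfiability of these formulas can be decided in time $2^{(2\rho+o(1))n}$.*

*(b) If a single-level reformulation can be constructed in time $k^{o(\log k)}\langle G\rangle^{O(1)}$, then unsatisfiability of these formulas can be certified in nondeterministic time $2^{o(n)}$.*

**Proof** Add $O(\sqrt n)$ unused variables so that their number is of the form $t(t+1)/2$, and construct $G_F$. By (12), $\log k\le(1+o(1))\sqrt{2n}$, and $\langle G_F\rangle=2^{O(\sqrt n)}$. Part (a) follows by validating $\ell^F$ and using Proposition 5.3.

For (b), construct the reformulation in time $2^{o(n)}$. Substitute the solution of (UL) for $\ell^F$, which is rational and explicitly known. Guess the binary variables, and decide by linear programming whether $\varepsilon>0$ is possible. Some guess succeeds exactly if $F$ is unsatisfiable. $\square$

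We know of no algorithm as in the conclusion of (a) or (b). It matters here that the width is unbounded, since a refutation of the exponential time hypothesis for bounded width has been reported. MIT Hardness Group et al. (2026) discuss hypotheses on general CNF formulas among the alternatives.

**Remark 6.4** (Minimum boosts) The recycle lines enter the proofs only through the control sets. All bounds therefore also hold under Assumption 1 if (1d) is replaced by $\Delta_a\in\{0\}\cup[\Delta_a^-,\Delta_a^+]$ with given $0\le\Delta_a^-\le\gamma\Delta_a^+$. Indeed, (4) then holds, and the choice $\Delta_a^-=\eta\Delta_a^+$ gives (6).

## 7 Conclusion

The polynomial closed forms of Plein et al. (2022) do not extend to compressors with recycle lines or to minimum boosts, however small the fixed relative gap is. For every fixed gap fraction below one, the loss is quasi-polynomial. The worst-case number of bands is $k^{(1/2+o(1))\log k}$, a single-level reformulation of essentially this size exists, and on some networks no closed form is essentially smaller.

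These are worst-case statements, and the boosts in our networks span many orders of magnitude. Some such feature is unavoidable for Theorem 5.4. If all windows and control sets have integer endpoints of absolute value at most $U$, then there are only $O(U)$ bands.

Two questions remain open. The procedure of Theorem 4.3 uses comparisons and is not a closed form, so we do not know whether a closed form of matching size always exists. It is also open whether quasi-polynomial reformulations exist for stations with several parallel compressors.

## References

Batcher KE (1968) Sorting networks and their applications. In: AFIPS Spring Joint Computer Conference, pp 307–314

Carstensen PJ (1983) The complexity of some problems in parametric linear and combinatorial programming. PhD thesis, University of Michigan

Collins M, Cooper L, Helgason R, Kennington J, LeBlanc L (1978) Solving the pipe network analysis problem using optimization techniques. Manag Sci 24(7):747–760

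Dechter R, Meiri I, Pearl J (1991) Temporal constraint networks. Artif Intell 49:61–95

Diao R, Liu Y-F, Dai Y-H (2017) A new fully polynomial time approximation scheme for the interval subset sum problem. arXiv:1704.06928

Fleming N, Pankratov D, Pitassi T, Robere R (2017) Random Θ(log n)-CNFs are hard for cutting planes. In: FOCS 2017

Haken A, Cook SA (1999) An exponential lower bound for the size of monotone real circuits. J Comput Syst Sci 58(2):326–335

Hrubeš P, Pudlák P (2017) Random formulas, monotone circuits, and interpolation. In: FOCS 2017

Jukna S (1999) Combinatorics of monotone computations. Combinatorica 19(1):65–85

Kothari A, Suri S, Zhou Y (2005) Interval subset sum and uniform-price auction clearing. In: COCOON 2005

Labbé M, Plein F, Schmidt M (2020) Bookings in the European gas market: characterisation of feasibility and computational complexity results. Optim Eng 21(1):305–334

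Labbé M, Plein F, Schmidt M, Thürauf J (2021) Deciding feasibility of a booking in the European gas market on a cycle is in P for the case of passive networks. Networks. doi:10.1002/net.22003

MIT Hardness Group, Brunner J, Demaine ED, Frei F, Gomez T, Hecher M, Li J, Lynch J (2026) ETH is dead, long live SH. arXiv:2611.02650

Plein F, Thürauf J, Labbé M, Schmidt M (2022) A bilevel optimization approach to decide the feasibility of bookings in the European gas market. Math Methods Oper Res 95(3):409–449

Pudlák P (1997) Lower bounds for resolution and cutting plane proofs and monotone computations. J Symb Log 62(3):981–998

Schwalb E, Dechter R (1997) Processing disjunctions in temporal constraint networks. Artif Intell 93:29–61

Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. J Comput Syst Sci 26(3):362–391

Sokolov D (2024) Random (log n)-CNF are hard for cutting planes (again). In: STOC 2024

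Thürauf J (2022) Deciding the feasibility of a booking in the European gas market is coNP-hard. Ann Oper Res 318:591–618

Thürauf J, Grübel J, Schmidt M (2024) Adjustable robust nonlinear network design without controllable elements under load scenario uncertainties. arXiv:2405.17867
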